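\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RSiC}{$RSiC$\xspace}
\newcommand{\FF}{\textit{FirstFit}\xspace}
\newcommand{\NF}{\textit{NextFit}\xspace}
\newcommand{\OPT}{\mathit{OPT}}

\title{Renting Servers in the Cloud: The Exact Ratio of FirstFit\\
for Equal Duration Jobs with Two Arrival Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the problem of renting servers in the cloud, jobs are assigned online to servers of unit capacity, and a server is paid for as long as it holds a job. For jobs of duration $1$ that arrive at times $0$ and $t\in(0,1)$, Masoori, Narayanan and Pankratov showed that the asymptotic competitive ratio of \FF is at least $\frac{34}{27}(1+t)$, and at most $\frac{168}{131}(1+t)$ if $t>47/84$. We prove that for every $t\in(0,1)$ it equals
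\[
\max\left\{\frac{17}{10},\ \frac{52+6t}{31},\ \frac{19+7t}{12},\ \frac{24+17t}{17},\ \frac{34}{27}(1+t)\right\}.
\]
Their lower bound is therefore tight if and only if $t\ge 10/17$. We also determine the strict ratio for every $t\in[1/2,1)$. For jobs of duration $2$ with arrival times $0$ and $1$, where the known bounds were $17/9$ and $2$, the strict ratio is $23/12$ and the asymptotic ratio is $65/34$. Finally, for jobs of duration $2$ with arrival times in $\{0,1,\dots,\ell\}$, we show that the asymptotic ratio remains $65/34$ for every fixed $\ell\ge1$.
\end{abstract}

\section{Introduction}

A cloud provider receives jobs over time and must place each of them on a server as soon as it arrives. A server has limited capacity, and it costs money until its last job ends. The \FF rule places each job on the oldest active server that has room for it, and rents a new server if there is none. This rule can lose in two ways. It may rent too many servers, as it does in bin packing. It may also keep a server running for the sake of one small job that arrived late.

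The problem of \emph{renting servers in the cloud} (\RSiC), due to Li, Tang and Cai~\cite{LTC}, models this situation. Each job has a size in $(0,1]$, an arrival time and a duration. Servers have capacity $1$, jobs cannot be moved, and the objective is the total rental time. On a given class of inputs, the \emph{strict} competitive ratio of \FF is the supremum of $\FF(\sigma)/\OPT(\sigma)$, where $\OPT$ is the offline optimum. The \emph{asymptotic} ratio is the limit superior of this quotient as $\OPT(\sigma)\to\infty$.

The simplest inputs on which both kinds of loss occur have jobs of duration $1$ and two arrival times, $0$ and $t\in(0,1)$. Masoori, Narayanan and Pankratov~\cite{MNP} studied these inputs as a first step in carrying the weighting technique from bin packing over to \RSiC. They proved a lower bound of $\frac{34}{27}(1+t)$, an asymptotic upper bound of $\frac{168}{131}(1+t)$ for $t>47/84$, and a strict upper bound of $2$ for $t=1/2$. Their bounds do not meet for any $t$. They also gave evidence that the worst inputs for \FF are those on which its servers are short-lived.

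We determine how far these bounds can be improved. Define
\begin{equation}\label{eq:rho}
\rho(t)=\begin{cases}
17/10 & \text{if } 0<t\le 7/60,\\
(52+6t)/31 & \text{if } 7/60\le t\le 7/29,\\
(19+7t)/12 & \text{if } 7/29\le t\le 7/17,\\
(24+17t)/17 & \text{if } 7/17\le t\le 10/17,\\
34(1+t)/27 & \text{if } 10/17\le t<1.
\end{cases}
\end{equation}
This function is continuous and its slopes increase, so it is the maximum of the five expressions. Our results are as follows.
\begin{enumerate}
\item For jobs of duration $1$ with arrival times $0$ and $t$, we construct inputs on which the ratio of \FF tends to $\rho(t)$ (Theorem~\ref{thm:lb}). For $7/60<t<10/17$ this exceeds both the bound of~\cite{MNP} and the bin packing bound $17/10$.
\item These inputs are asymptotically the worst. For every $t\in(0,1)$, all inputs of this form satisfy $\FF\le\rho(t)\OPT+6$ (Theorem~\ref{thm:ub}).
\item For $t\in[1/2,1)$, the strict ratio on these inputs is exactly $\max\{\frac{26+17t}{18},\frac{34}{27}(1+t)\}$ (Theorem~\ref{thm:strict}). At $t=1/2$ this is $23/12$, while $\rho(1/2)=65/34$. Thus the strict and asymptotic ratios of \FF, which coincide in bin packing, can differ once there is a second arrival time.
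\item For jobs of duration $2$ with arrival times in $\{0,\dots,\ell\}$, the asymptotic ratio is $65/34$ for every fixed $\ell\ge1$ (Theorem~\ref{thm:long}). In this setting two arrival times already give the asymptotic worst case, which confirms the suggestion of~\cite{MNP} about short-lived servers.
\end{enumerate}

The shape of $\rho$ has a simple explanation. To extend a server with free space $g$ by time $t$, the adversary needs late jobs of total size about $g/2$. This pays off only when $g$ is small compared with $t$. The classical bad input for bin packing leaves free spaces close to $1/6$, $1/3$ and $1/2$, and the first three breakpoints are the values of $t$ at which these servers become worth extending. The adversary can also pair the extending jobs with jobs of size just over $1/2$. This adds $2$ to the cost of \FF for each unit added to the offline cost, so it stops paying off at the last breakpoint, where $\rho=2$. Our upper bound follows this explanation. It gives each server a value that depends on its free space, and bounds the total value with a weight function.

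Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} sets up notation and basic facts. The four results are proved in Sections~\ref{sec:lb}--\ref{sec:long}. Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

With equal durations and one arrival time, \RSiC is bin packing. The asymptotic ratio of \FF is then $17/10$~\cite{Ullman,GGU,JDUGG}, and D\'osa and Sgall~\cite{DS} proved that the strict ratio is the same. Our Lemma~\ref{lem:weights} extends the classical weight function to bins whose value depends on their load. Its proof follows the simplified argument in Sgall's survey~\cite{Sgall}, which splits each weight into a scaled size and a bonus and pays for one bin with the bonus of the next. Our constructions start from two classical bad inputs~\cite{GGU,JDUGG}.

For general \RSiC, bounds are stated in terms of the ratio $\mu$ between the longest and the shortest duration. Li, Tang and Cai~\cite{LTC} proved that \FF is $(2\mu+13)$-competitive. This was lowered to $\mu+4$ by Tang et al.~\cite{TLRC} and to $\mu+3$ by Ren~\cite{Ren}. Kamali and L\'opez-Ortiz~\cite{KL} proved a bound of $2\mu+1$ for \NF. Li, Masoori, Narayanan and Pankratov~\cite{LMNP} treat jobs with several resource demands. They also survey the area, including a later study of \FF on restricted families of inputs~\cite{MNP2}, for which we rely on their account.

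The closest work is~\cite{MNP}. Besides the bounds quoted above, it shows that \NF has ratio $2$ for equal durations. It also shows that, for duration $2$ and integer arrival times, the ratio of \FF is at most $3/2+o(1)$ when it uses many servers that all run throughout a long input. To our knowledge, its bounds for two arrival times have not been improved. We use four ideas from it: the three categories of servers, the extension of a server by a job of half its free space, the summation of inequalities between consecutive servers, and the recursive multipliers in Lemma~\ref{lem:longff}.

\section{Preliminaries}\label{sec:prelim}

A job is active during a half-open interval that begins at its arrival. The \emph{load} of a server is the total size of its active jobs, and its \emph{gap} is one minus its load. A server is released as soon as it has no active job. Jobs with the same arrival time are presented in an adversarial order. We identify a job with its size, and call it \emph{large} if it exceeds $1/2$ and \emph{small} otherwise. The weight of a set of jobs, or of a server, is the sum of the weights of its jobs. We write $z_+=\max\{z,0\}$, and we always list \FF servers in order of opening.

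Until Section~\ref{sec:long}, all jobs have duration $1$ and arrive at time $0$ (\emph{early} jobs) or at time $t\in(0,1)$ (\emph{late} jobs). We call such an input a \emph{$t$-input}. All jobs are active at time $t$, so a solution is a packing of the jobs into unit bins. A server is \emph{mixed} if it has both early and late jobs. A mixed server costs $1+t$, and any other server costs $1$.

As in~\cite{MNP}, a \FF server is of category $C$ if it has only early jobs, of category $D$ if it is mixed, and of category $E$ if it has only late jobs. Let $k_1,k_2,k_3$ be the numbers of such servers, and put $N=k_1+k_2$ and $K=N+k_3$. Fix an optimal solution, with $P$ servers of which $M$ are mixed. Then
\[
\FF=K+tk_2,\qquad \OPT=P+tM.
\]

By a \emph{\FF packing} we mean the output of \FF on a bin packing instance. On a $t$-input, the assignment made by \FF is the \FF packing of the whole list, so it does not depend on $t$. On any input, the servers opened at one arrival time form a \FF packing of the jobs they receive at that time.

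\begin{theorem}[D\'osa and Sgall~\cite{DS}]\label{thm:ds}
If a list fits into $n$ bins, then its \FF packing has at most $\frac{17}{10}n$ bins.
\end{theorem}

The next lemma is standard.

\begin{lemma}\label{lem:basic}
The following hold in every \FF packing.
\begin{itemize}
\item[(i)] Any $j\ge2$ servers have total load greater than $j/2$.
\item[(ii)] Among the servers with no large job, all but the last contain at least two jobs, and all but at most two have load at least $2/3$.
\end{itemize}
\end{lemma}
\begin{proof}
Every job exceeds the final gap of each earlier server. So any two servers have total load greater than $1$, and (i) follows by averaging. A server holding a single small job has room for any small job, which gives the first part of (ii). After the first server with load below $2/3$, all jobs exceed $1/3$, so every later server with at least two jobs has load above $2/3$.
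\end{proof}

We also need the fact that, up to a bounded total error, a server that receives any job has at least half of its gap filled.

\begin{lemma}\label{lem:half}
Fix an arrival time of any input, and let $B_1,\dots,B_q$ be the \FF servers that receive jobs at that time. Let $x_j$ be the load of $B_j$ due to jobs with earlier arrival times, and let $y_j$ be the total size it receives. Then every job that $B_j$ receives at that time exceeds $1-x_i-y_i$ for all $i<j$. Moreover, the \emph{errors} $e_j=(1-x_j-2y_j)_+$ sum to at most $1$.
\end{lemma}
\begin{proof}
The first claim follows from the \FF rule. Put $R_0=0$ and $R_j=\max_{i\le j}(1-x_i-y_i)$. Then $y_j\ge R_{j-1}$, so $e_j\le(1-x_j-y_j-R_{j-1})_+=R_j-R_{j-1}$. The sum is at most $R_q\le1$.
\end{proof}

\section{\FF}

\subsection{Lower Bounds}\label{sec:lb}

We use the following classical construction~\cite{GGU,JDUGG}, which is also written out in the lower bound proof of~\cite{MNP}.

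\begin{lemma}\label{lem:classical}
For every integer $k\ge1$ and every $\varepsilon>0$ there is a list that fits into $10k+1$ bins and whose \FF packing consists, in this order, of $2k$ bins with loads in $(\frac56,\frac56+\varepsilon)$, then $5k$ bins with loads in $(\frac23,\frac23+\varepsilon)$, and then $10k$ bins with loads in $(\frac12,\frac12+\varepsilon)$.
\end{lemma}

The input of~\cite{MNP} extends all of these servers. We extend only a prefix, and we add large late jobs that $\OPT$ can combine with the extending jobs.

\begin{theorem}\label{thm:lb}
For every $t\in(0,1)$, the asymptotic competitive ratio of \FF on $t$-inputs is at least $\rho(t)$.
\end{theorem}
\begin{proof}
Let $k$ be a multiple of $6$. At time $0$, present the list of Lemma~\ref{lem:classical} with $\varepsilon=1/12$. Say that its three groups of servers have types $d=6,3,2$, and denote their cardinalities by $n_6=2k$, $n_3=5k$ and $n_2=10k$. For a sufficiently small $\gamma>0$, every server of type $d$ has its gap in $(\frac1{2d},\frac1d-2\gamma)$.

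Let \emph{block $d$} consist of $n_d$ jobs of size $\frac1{2d}-\gamma$. At time $t$, present a prefix of the sequence of blocks $6,3,2$. A server of type $d$ has room for one job of block $d$. After that its gap is below $\frac1{2d}-\gamma$, and it accepts nothing more, because the sizes never decrease. Hence the $j$-th late job goes to the $j$-th server.

Next, for each block $d$ that was used, present $n_d/d$ late jobs of size $\frac12+\gamma$. All loads exceed $1/2$, so each of these jobs opens a new server. Offline, each of them shares a server with $d$ jobs of block $d$. This gives the first four rows of the table. The last row is the input of~\cite{MNP}. It has no large late jobs, and $2d$ jobs of block $d$ share an offline server.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Blocks & $k_2$ & $k_3$ & Cost of \FF & Upper bound on $\OPT$\\
\midrule
none & $0$ & $0$ & $17k$ & $10k+1$\\
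$6$ & $2k$ & $k/3$ & $(52+6t)k/3$ & $31k/3+1$\\
$6,3$ & $7k$ & $2k$ & $(19+7t)k$ & $12k+1$\\
$6,3,2$ & $17k$ & $7k$ & $(24+17t)k$ & $17k+1$\\
$6,3,2$ & $17k$ & $0$ & $17(1+t)k$ & $27k/2+1$\\
\bottomrule
\end{tabular}
\end{center}
Letting $k\to\infty$ gives the five expressions in~\eqref{eq:rho}.
\end{proof}

For $1/2\le t<10/17$, the following finite input does better.

\begin{theorem}\label{thm:example}
For every $t\in(0,1)$ there is a $t$-input with $\FF=26+17t$ and $\OPT\le18$.
\end{theorem}
\begin{proof}
Scale the capacity to $1010$, and write $j\times x$ for $j$ jobs of size $x$. The jobs are, in order,
\begin{align*}
\text{early:}&\quad 7\times60,\quad 7\times100,\quad 3\times160,\quad 10\times340,\quad 10\times510;\\
\text{late:}&\quad 1\times5,\quad 6\times166,\quad 10\times251,\quad 2\times252,\quad 8\times507.
\end{align*}
The early list is an example from~\cite{JDUGG}. On it, \FF opens one server with load $920$, six with load $680$ and ten with load $510$. The first $17$ late jobs go to these servers, one to each, and raise the loads to $925$, $846$ and $761$. The two jobs of size $252$ fit into none of them and share a new server. Since $504+507>1010$, each job of size $507$ opens another server. Thus $K=26$ and $k_2=17$.

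Offline, the early jobs fill three servers $(510,340,160)$ and seven servers $(510,340,100,60)$. The late jobs fit into eight further servers: one $(507,166,166,166,5)$, one $(507,166,166,166)$, two $(507,252,251)$ and four $(507,251,251)$. None of these $18$ servers is mixed.
\end{proof}

\subsection{Matching Upper Bound for Two Arrival Times}\label{sec:ub}

We first build a family of weight functions for bin packing. Fix $\tau\ge1$ and $0\le\lambda\le\tau$, and give a server with gap $g$ the \emph{value}
\[
F(g)=\max\{1,\ \tau-\lambda g\}.
\]
In our application the two terms correspond to leaving the server alone, and to extending it at a price $\lambda g$. Write $F_d=F(1/d)$, and put
\[
a=\tfrac65F_6,\qquad b=\tfrac12F_3-\tfrac a3,\qquad c=F_2-\tfrac a2,\qquad
\Phi=a+b+c=F_2+\tfrac12F_3+\tfrac15F_6 .
\]
The weight of a job is $f(x)=ax+v(x)$, where the \emph{bonus} is
\[
v(x)=\begin{cases}
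0&\text{if } x\le1/6,\\
6b\,(x-1/6)&\text{if } 1/6<x\le1/3,\\
b&\text{if } 1/3<x\le1/2,\\
c&\text{if } x>1/2.
\end{cases}
\]
The function $F$ is convex, nonincreasing and $\lambda$-Lipschitz. Since $\lambda\le\tau$, the quotient $F(g)/(1-g)$ is nondecreasing. Evaluating it at $0,\frac16,\frac13,\frac12$ gives
\begin{equation}\label{eq:order}
\lambda\le\tau\le a\le\tfrac32F_3\le2F_2.
\end{equation}
Hence $b\ge0$ and $c-2b=a/6-(F_3-F_2)\ge(a-\lambda)/6\ge0$. In particular, $v$ is nondecreasing.

\begin{lemma}\label{lem:weights}
The function $f$ has the following properties.
\begin{itemize}
\item[(i)] If $\kappa\ge\frac32F_3$, then $f(x)\le\kappa x$ for small $x$, and $f(x)\le F_2+\kappa(x-\frac12)$ for large $x$.
\item[(ii)] Every set of jobs of total size at most $1$ has weight at most $\Phi$.
\item[(iii)] In every \FF packing, the total value of the servers is less than the total weight of the jobs plus $\tau$.
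\end{itemize}
\end{lemma}
\begin{proof}
(i) For small $x$ we have $v(x)\le3bx$, and $a+3b=\frac32F_3$. For large $x$ we have $f(x)=F_2+a(x-\frac12)$.

(ii) It suffices to bound the total bonus by $b+c$. If there is no large job, it is at most $3b\le b+c$. Otherwise the small jobs have total size below $1/2$, so at most two of them exceed $1/6$. One such job has bonus at most $b$, and two have total bonus at most $6b(\frac12-\frac13)=b$.

(iii) A server with a large job has gap $g<1/2$ and weight at least $a(1-g)+c=F_2+a(\frac12-g)\ge F(g)$. For the other servers we use
\begin{equation}\label{eq:twobonus}
a(1-g)+2v(g)\ge F(g)\qquad\text{for }0\le g\le\tfrac13 .
\end{equation}
On $[0,\frac16]$ this holds because the left side is $F_6+a(\frac16-g)$. On $[\frac16,\frac13]$ it holds because the left side is affine and agrees with the convex function $F$ at both ends.

Let $B_1,\dots,B_s$ be the servers with no large job, and let $g_1,\dots,g_s$ be their gaps. If $s\le1$ we are done, since $F\le\tau$ and weights are positive. Otherwise let $j$ be the least index such that $g_j>1/3$ or $j=s-1$. By Lemma~\ref{lem:basic}, each of $B_1,\dots,B_{s-1}$ has at least two jobs.
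\begin{itemize}
\item If $i<j$, then $g_i\le1/3$, and $B_{i+1}$ has two jobs exceeding $g_i$. By~\eqref{eq:twobonus}, the term $a(1-g_i)$ and the bonus of $B_{i+1}$ together cover $F(g_i)$.
\item If $j<i<s$, then $B_i$ has two jobs exceeding $g_j>1/3$. So $g_i<1/3$, and by~\eqref{eq:twobonus} the weight of $B_i$ covers $F(g_i)$.
\end{itemize}
No bonus has been used twice. Finally, $B_j$ and $B_s$ have total load above $1$, so $a(1-g_j)+a(1-g_s)>\tau\ge F(g_j)+F(g_s)-\tau$.
\end{proof}

We write $W$ for the function $f$ with $\tau=1$ and $\lambda=0$. This is the classical weight function. For it, every server has value $1$, and we have $\Phi=17/10$ and $W(x)\ge\frac65x$.

From now on, $F$ and $f$ refer to the parameters
\[
\rho=\rho(t),\qquad\tau=1+t,\qquad\lambda=\min\{\rho-1,\ \rho/2\}.
\]
Note that $7/10\le\lambda\le\tau<2$.

\begin{lemma}\label{lem:phi}
With these parameters, $\Phi=\rho$.
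\end{lemma}
\begin{proof}
By definition,
\[
\Phi=\tfrac{17}{10}+\tfrac15\left(t-\tfrac\lambda6\right)_++\tfrac12\left(t-\tfrac\lambda3\right)_++\left(t-\tfrac\lambda2\right)_+ .
\]
On the five intervals of~\eqref{eq:rho}, $\lambda$ equals $\frac7{10}$, $\frac{21+6t}{31}$, $\frac{7+7t}{12}$, $\frac{7+17t}{17}$ and $\frac{17+17t}{27}$. So $\lambda/t$ is decreasing, and it equals $6$, $3$ and $2$ at $t=\frac7{60}$, $\frac7{29}$ and $\frac7{17}$. Therefore $\Phi-\frac{17}{10}$ equals $0$, $\frac t5-\frac\lambda{30}$ and $\frac{7t}{10}-\frac\lambda5$ on the first three intervals, and $\frac{17t-7\lambda}{10}$ on the last two. Substituting $\lambda$ gives $\Phi=\rho$ in each case.
\end{proof}

We use two systems of weights. The choice depends on $t$ and on the jobs in servers of category $E$.

\begin{lemma}\label{lem:case1}
Let $t\ge7/60$. If $t\ge2/7$, or if every job in a server of category $E$ exceeds $3/8$, then $\FF\le\rho\cdot\OPT+6$.
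\end{lemma}
\begin{proof}
Give an early job the weight $f(x)$, and give a late job the weight
\begin{equation}\label{eq:h}
h(x)=2\lambda x+\begin{cases}0&\text{if $x$ is small,}\\ \rho-2\lambda&\text{if $x$ is large.}\end{cases}
\end{equation}
The choice of $\lambda$ gives $\rho-2\lambda\ge0$ and $\rho-\lambda\ge1$.

\emph{Servers of \FF.} By Lemma~\ref{lem:weights}(iii), up to a total loss of $\tau$, the early jobs pay $F(g)$ to every server of category $C$ or $D$, where $g$ is its gap after time $0$. This covers the cost $1$ of a server of category $C$. A server of category $D$ with late load $y$ and error $e=(g-2y)_+$ collects at least $F(g)+2\lambda y\ge1+t-\lambda e$. By Lemma~\ref{lem:half}, the total loss from errors is at most $\lambda$.

A server of category $E$ with a large job has weight above $\rho-\lambda\ge1$. For the remaining servers of category $E$ we apply Lemma~\ref{lem:basic}(ii). If $t\ge2/7$, then $\lambda\ge3/4$, and all but at most two of them have weight at least $\frac43\lambda\ge1$. If all their jobs exceed $3/8$, then all but the last have weight at least $\frac32\lambda>1$. So the total weight is at least $\FF-\tau-\lambda-2\ge\FF-6$.

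\emph{Servers of $\OPT$.} A server that is not mixed has weight at most $\rho$. For early jobs this follows from Lemmas~\ref{lem:weights}(ii) and~\ref{lem:phi}, and for late jobs from~\eqref{eq:h}.

For a mixed server, put $\kappa=\max\{2\lambda,\frac32F_3\}$. We have $\lambda\le\rho-\lambda\le F_2$. Indeed, $\rho-\lambda=1$ when $t\le10/17$, and otherwise $\rho-\lambda=\frac{34}{54}(1+t)$ while $F_2\ge\frac{37}{54}(1+t)$. By Lemma~\ref{lem:weights}(i) and~\eqref{eq:h}, every small job weighs at most $\kappa x$, and every large job weighs at most $F_2+\kappa(x-\frac12)$. Also $\kappa\le2F_2$, by~\eqref{eq:order} and $\lambda\le F_2$. So the server weighs at most $F_2+\kappa/2$. Now
\[
F_2+\lambda\le(1+t)+(\rho-1)=\rho+t,\qquad
F_2+\tfrac34F_3\le\Phi+\tfrac1{20}F_3\le\rho+\tfrac1{10}\le\rho+t .
\]
Thus a mixed server weighs at most $\rho(1+t)$, and the total weight is at most $\rho\cdot\OPT$.
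\end{proof}

In the remaining case, a job of size at most $3/8$ has passed over every server of category $C$. These servers are then rather full, which allows different weights.

\begin{lemma}\label{lem:case2}
Let $7/60\le t<2/7$. If some server of category $E$ has a job of size at most $3/8$, then $\FF\le\rho\cdot\OPT+3$.
\end{lemma}
\begin{proof}
Here $\frac{17}{10}\le\rho\le\frac74$. Put $\alpha=\frac5{34}(2\rho+1)\in[\frac{11}{17},1)$ and $\beta=\frac14(2\rho-1)\in[\frac35,1)$. Give early and late jobs the respective weights
\[
w_1(x)=\alpha W(x)+\beta x,\qquad w_2(x)=W(x)+\left(\rho-\tfrac{17}{10}\right)x\ \ge\ 2\beta x .
\]

\emph{Servers of \FF.} We apply Lemma~\ref{lem:weights}(iii) to $W$ twice. First, the jobs in servers of category $E$ weigh more than $k_3-1$. Second, up to a total loss of $\alpha$, the early jobs pay $\alpha+\beta x$ to every server with early load $x>0$. A server of category $C$ has $x>5/8$, so it collects at least $\frac{11}{17}+\frac38>1$. A server of category $D$ with late load $y$ and error $e$ collects at least $\alpha+\beta(x+2y)\ge\alpha+\beta-\beta e$. Since $\rho\ge(19+7t)/12$ and $t<2/7<21/73$,
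\[
\alpha+\beta=\frac{54\rho-7}{68}\ge\frac{157+63t}{136}\ge1+t .
\]
By Lemma~\ref{lem:half}, the total weight is at least $\FF-1-\alpha-\beta\ge\FF-3$.

\emph{Servers of $\OPT$.} A server with only early jobs weighs at most $\frac{17}{10}\alpha+\beta=\rho$. Under $w_2$, any set of total size at most $1$ weighs at most $\rho$, which covers the servers with only late jobs. From $W(x)\ge\frac65x$ we get
\[
w_1(x)\le W(x)+\left(\beta-\tfrac65(1-\alpha)\right)x
=W(x)+\left(\tfrac3{17}+\tfrac{29}{34}\left(\rho-\tfrac{17}{10}\right)\right)x\le w_2(x)+\tfrac3{17}x .
\]
So a mixed server weighs at most $\rho+\frac3{17}$. This is at most $\rho(1+t)$, because $\rho t\ge\frac{119}{600}>\frac3{17}$.
\end{proof}

\begin{theorem}\label{thm:ub}
For every $t\in(0,1)$, every $t$-input satisfies $\FF\le\rho(t)\OPT+6$. Hence the asymptotic competitive ratio of \FF on $t$-inputs is exactly $\rho(t)$.
\end{theorem}
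\begin{proof}
Lemmas~\ref{lem:case1} and~\ref{lem:case2} cover $t\ge7/60$. For $t<7/60$, keep the list of jobs and both packings fixed, and consider the inequality
\[
K+sk_2\le\tfrac{17}{10}(P+sM)+6 .
\]
It holds at $s=0$, by Lemma~\ref{lem:weights} applied to $W$ and the whole list. It holds at $s=7/60$ by the case already proved: if the late jobs arrive at time $s$, then \FF pays $K+sk_2$ and the optimum is at most $P+sM$. Both sides are affine in $s$, so it holds at $s=t$. The last statement follows from Theorem~\ref{thm:lb}.
\end{proof}

\begin{corollary}
The supremum over $t\in(0,1)$ of the asymptotic ratio of \FF on $t$-inputs is $68/27$.
\end{corollary}

\subsection{The Strict Ratio for \texorpdfstring{$t\ge1/2$}{t at least 1/2}}\label{sec:strict}

We now remove the additive constant, using integrality. Assume that there are both early and late jobs. Let $n$ and $m$ be the numbers of servers of $\OPT$ that contain an early job and a late job, respectively. Then $n+m=P+M$. Let $u$ be the total size of the early jobs in mixed servers of $\OPT$. Define the integers
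\[
Z=P+n+m=2P+M,\qquad S=2(P+m)-k_1-2k_2-2k_3 .
\]
For $t\ge1/2$ we have $Z/2\le\OPT$. The quantity $S$ measures the slack in a volume bound.

\begin{lemma}\label{lem:slack}
The following hold.
\begin{itemize}
\item[(i)] $S\ge0$, $\;u<1+S/2$, and $k_3\le m+2S+3$.
\item[(ii)] If $S=0$ and $k_3>m$, then $k_3=m+1$ and $u<1/2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $p$ be the number of servers of category $E$ with at least two jobs, and let $H$ be their total load. The other servers of category $E$ hold one job each, and no two of those jobs fit together. Hence
\begin{equation}\label{eq:singles}
k_3\le m+p .
\end{equation}

Use the notation of Lemma~\ref{lem:half} at time $t$, so that $q=k_2+k_3\ge1$. Let $z_j$ be the smallest late job in $B_j,\dots,B_q$, and put
\[
L=x_q+y_q,\qquad T=2\sum_{j=1}^q(y_j-z_j).
\]
Every term of $T$ is nonnegative, and $z_j\le y_j/2$ if $B_j$ has at least two late jobs. So $T\ge H$. By Lemma~\ref{lem:half}, $x_{j-1}+y_{j-1}+z_j>1$ for $2\le j\le q$. Adding these inequalities and $z_1>0$ gives
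\[
\sum_{j=1}^q(x_j+2y_j)>q-1+L+T/2 .
\]
Let $X$ and $Y$ be the total sizes of the early and late jobs, and let $X_C$ be the total load of the servers of category $C$. The left side above is $X+2Y-X_C$. The capacity constraints of $\OPT$ give $X+Y\le P$ and $Y+u\le m$. Therefore
\[
S>T+2u+(2X_C+2L-k_1)-2 .
\]
If $k_1=0$, the term in parentheses is $2L$. If $k_1\ge1$, it exceeds $1$, by Lemma~\ref{lem:basic}(i) applied to $B_q$ and the servers of category $C$. In both cases
\begin{equation}\label{eq:slack}
S>T+2u+\min\{1,2L\}-2 .
\end{equation}

(i) If $k_1\ge1$, we have just seen that $S>-1$. If $k_1=0$, then $S$ is even and $S>-2$. So $S\ge0$. The bound on $u$ follows from~\eqref{eq:slack}. If $p\ge2$, then $p/2<H\le T<S+2$. So $p\le2S+3$ in all cases, and we apply~\eqref{eq:singles}.

(ii) Here $p\ge1$ and $k_3\ge2$. By~\eqref{eq:singles}, it suffices to show that $p=1$ and $u<1/2$. If $L\ge1/2$, then~\eqref{eq:slack} gives $H+2u<1$, which implies both claims.

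If $L<1/2$, then~\eqref{eq:slack} gives $T+2u<2(1-L)$. Both $B_{q-1}$ and $B_q$ are of category $E$. If $B_q$ had at least two jobs, then $z_{q-1}\le z_q\le L/2$ and $y_{q-1}>1-L/2$. This would give $T>2(1-L)$, a contradiction. So all $p$ servers counted in $H$ precede $B_q$, and each has load above $1-L$. Thus $p(1-L)+2u<2(1-L)$, and again $p=1$ and $u<1/2$.
\end{proof}

The next two lemmas bound the cost of \FF for late arrival times $s\ge10/17$ and $s=1/2$.

\begin{lemma}\label{lem:right}
For every $s\ge10/17$ we have $K+sk_2\le\frac{34}{27}(1+s)\cdot\frac Z2$.
\end{lemma}
\begin{proof}
We use in turn $1+s\ge27/17$, then $S\ge0$, and then the bound $10N\le17n$ from Theorem~\ref{thm:ds}:
\[
\frac{27}{1+s}(K+sk_2)\le17k_1+27k_2+17k_3\le17\left(\frac{k_1}2+k_2+k_3\right)+10N\le17(P+m)+17n=17Z .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:left}
We have $K+\frac12k_2\le\frac{23}{12}\cdot\frac Z2$.
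\end{lemma}
\begin{proof}
Let $n^*\le n$ be the least number of bins into which the early jobs fit, and put $\delta=2n^*-N$. By the definition of $S$,
\[
\Delta:=2Z-(2K+k_2)=2n-N+S=\delta+2(n-n^*)+S .
\]
The claim is equivalent to $Z\le12\Delta$. We need three inequalities:
\begin{align}
N&\le6\delta-1,\label{eq:N}\\
M&\le(n-n^*)+S+1,\label{eq:M}\\
Z&\le2N+2(k_3-m)+S+M.\label{eq:Z}
\end{align}
Theorem~\ref{thm:ds} gives $0<N\le\frac{17}3\delta<6\delta$, which proves~\eqref{eq:N}. The early jobs in mixed servers of $\OPT$ have total size $u<(S+2)/2$, so by Lemma~\ref{lem:basic}(i) they fit into $S+1$ bins. Thus $n^*\le n-M+S+1$, which is~\eqref{eq:M}. Finally, $2P=S+k_1+2k_2+2(k_3-m)$ gives~\eqref{eq:Z}.

Together, these inequalities give
\[
Z\le12\delta-1+2(k_3-m)+2S+(n-n^*).
\]
If $S\ge1$, then by Lemma~\ref{lem:slack}(i) the right side is at most $12\delta+6S+5+(n-n^*)\le12\Delta$. If $S=0$ and $k_3\le m$, it is also at most $12\Delta$.

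By Lemma~\ref{lem:slack}(ii), we are left with $S=0$, $k_3=m+1$ and $u<1/2$. Now $Z\le2N+2+M$. By~\eqref{eq:N} and~\eqref{eq:M}, this is at most $12\Delta$ unless
\[
n=n^*,\qquad M=1,\qquad N=6\delta-1 .
\]
Suppose that these three equalities hold. The early jobs of the mixed server leave room for a large job, whose weight under $W$ exceeds $1$. So by Lemma~\ref{lem:weights}(ii) they weigh at most $\frac7{10}$ under $W$. Lemma~\ref{lem:weights} then gives $N<\frac{17}{10}(n-1)+\frac7{10}+1=\frac{17}{10}n$, that is, $3N<17\delta$. With $N=6\delta-1$, this forces $\delta<3$. Since $N$ is odd, so is $\delta=2n-N$. Hence $\delta=1$, $N=5$ and $n=3$. The early jobs then have total size at most $2+u<5/2$. They occupy five servers of \FF, which contradicts Lemma~\ref{lem:basic}(i).
\end{proof}

\begin{theorem}\label{thm:strict}
The strict competitive ratio of \FF on $t$-inputs is exactly $\frac{26+17t}{18}$ for $\frac12\le t\le\frac{10}{17}$, and exactly $\frac{34}{27}(1+t)$ for $\frac{10}{17}\le t<1$.
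\end{theorem}
\begin{proof}
The lower bounds are Theorems~\ref{thm:example} and~\ref{thm:lb}. If all jobs arrive together, the upper bounds follow from Theorem~\ref{thm:ds}. Otherwise we use $Z/2\le\OPT$. Lemma~\ref{lem:right} settles $t\ge10/17$. By Lemmas~\ref{lem:left} and~\ref{lem:right}, the inequality
\[
K+sk_2\le\frac{26+17s}{18}\cdot\frac Z2
\]
holds at $s=1/2$ and at $s=10/17$. Both sides are affine in $s$, so it holds in between.
\end{proof}

\begin{corollary}\label{cor:half}
For jobs of duration $2$ with arrival times $0$ and $1$, the strict competitive ratio of \FF is $23/12$ and its asymptotic competitive ratio is $65/34$.
\end{corollary}

\subsection{Upper Bound for Duration \texorpdfstring{$2$}{2} and Integer Arrival Times}\label{sec:long}

We now allow jobs of duration $2$ to arrive at any of the times $0,1,\dots,\ell$, with no assumption on when the servers of \FF start or finish. We halve all times, so that jobs have duration $1$ and the jobs of \emph{round} $i$ arrive at time $i/2$. Rounds outside $\{0,\dots,\ell\}$ are empty. A server that receives nothing in one round is released by the next. So every server receives jobs in some number $r$ of consecutive rounds, and it costs $(r+1)/2$.

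We use the functions $F$, $f$ and $h$ of Section~\ref{sec:ub} with $t=1/2$. The constants are
\[
\rho=\tfrac{65}{34},\quad\lambda=\tfrac{31}{34},\quad a=\tfrac{55}{34},\quad c=\tfrac8{34},\quad F_2=\tfrac{71}{68},\quad\tfrac32F_3=\tfrac{61}{34}.
\]
Lemma~\ref{lem:weights}(i) with $\kappa=2\lambda$, and the inequality $2\lambda<a+c$, give
\begin{equation}\label{eq:compare}
f(x)\le h(x)\ \text{ for small }x,\qquad 2\lambda x\le f(x)\le h(x)+\tfrac3{68}\ \text{ for large }x .
\end{equation}

The new difficulty is that a single round can both extend old servers and open servers that are extended later. Then $\OPT$ can combine jobs that play different roles at no extra cost. To handle this, call round $i$ \emph{terminal} if some \FF server opened before round $i$ receives a total size in $(0,\frac13]$ in round $i$, and nothing in round $i+1$. That server has gap at least $2/3$ throughout round $i+1$. Therefore:
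\begin{itemize}
\item[($*$)] If round $i$ is terminal, then every job of round $i+1$ that \FF places on a server opened in round $i$ or $i+1$ exceeds $2/3$.
\end{itemize}
Call a job \emph{initial} if \FF places it on a server opened in the job's own round, and \emph{continuing} otherwise. A job $x$ of round $i$ gets the following weight.
\begin{center}
\begin{tabular}{lll}
\toprule
Job & Condition & Weight\\
\midrule
initial & round $i-1$ is terminal & $2\lambda x$\\
initial & round $i$ is terminal and round $i-1$ is not & $h(x)$\\
initial & neither round $i-1$ nor round $i$ is terminal & $f(x)$\\
continuing & round $i$ is terminal & $2\lambda x$\\
continuing & round $i$ is not terminal & $ax$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:longff}
The total weight is at least $\FF-4(\ell+1)$.
\end{lemma}
\begin{proof}
Consider a \FF server that receives total sizes $x_1,\dots,x_r$ in its $r$ rounds. Put $g=1-x_1$ and $\hat g=\min\{g,\frac12\}$. Its \emph{target} is $1$ if $r=1$, and $\frac32-\lambda\hat g$ if $r\ge2$.

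We first show that the initial jobs of round $i$ cover the targets of the servers opened in round $i$, up to a loss of $3$. At most one of these servers has $g\ge1/2$, and its target is at most $1+\frac3{68}$. Every other target is at most $F(g)$.
\begin{itemize}
\item Suppose that round $i-1$ is terminal. Then $g<1/3$ by ($*$). Hence $2\lambda(1-g)\ge F(g)$, because $\frac43\lambda>1$ and $\frac53\lambda>\frac32$.
\item Suppose that round $i$ is terminal and round $i-1$ is not. By ($*$), every server with $g<1/2$ has $r=1$. As in Lemma~\ref{lem:case1}, the initial jobs of all but at most two servers weigh at least $1$ per server. The loss is at most $2+\frac3{68}$.
\item Suppose that neither round is terminal. By Lemma~\ref{lem:weights}(iii), the loss is at most $\frac32+\frac3{68}$.
\end{itemize}

Next let $r\ge2$. Put $e_j=(1-x_{j-1}-2x_j)_+$ for $2\le j\le r$, and let $e=\sum_je_j$. We claim that the continuing jobs of the server weigh at least
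\begin{equation}\label{eq:cont}
\tfrac12(r-2)+\lambda\hat g-e .
\end{equation}
This claim implies the lemma. Indeed, the target and~\eqref{eq:cont} add up to $\frac12(r+1)-e$, and by Lemma~\ref{lem:half} the errors of all servers sum to at most $1$ per round.

Let $r=2$. If the second round of the server is terminal, the weight is $2\lambda x_2\ge\lambda(g-e)\ge\lambda\hat g-e$. If it is not, then $x_2>1/3$ by the definition of a terminal round, and the weight exceeds $a/3>\lambda/2\ge\lambda\hat g$.

Let $r\ge3$. Define $\nu_r=\frac12$ and $\nu_j=(1-\nu_{j+1})/2$ for $2\le j<r$. By induction, $\nu_j\in[\frac14,\frac38]$ for $j<r$. Then
\[
\sum_{j=2}^r\left(x_j-\tfrac13\right)=\nu_2\left(2x_2-\tfrac23\right)+\sum_{j=3}^r\nu_j\,(x_{j-1}+2x_j-1)\ge-\tfrac38\left(\tfrac23-\hat g\right)-\tfrac e2 .
\]
Every continuing job weighs at least $a$ times its size. So their total weight is at least
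\[
\tfrac a3(r-3)+a\left(\tfrac5{12}+\tfrac38\hat g\right)-\tfrac a2e .
\]
We have $a/3>1/2$ and $a/2<1$. Moreover, $a(\frac5{12}+\frac38\hat g)\ge\frac12+\lambda\hat g$ holds at $\hat g=0$, and also at $\hat g=\frac12$, where it reads $\frac{1595}{1632}\ge\frac{1560}{1632}$. It therefore holds in between, and~\eqref{eq:cont} follows.
\end{proof}

\begin{lemma}\label{lem:longopt}
The total weight is at most $\rho\cdot\OPT$.
\end{lemma}
\begin{proof}
Fix a server of $\OPT$ with jobs in $r$ consecutive rounds. Let $J_i$ be the set of its jobs from rounds $i$ and $i+1$. Each $J_i$ has total size at most $1$, exactly $r+1$ of these sets are nonempty, and each job lies in two of them. So it suffices to show that the nonempty sets have average weight at most $\rho$.

The table, together with~\eqref{eq:compare} and ($*$), gives three facts.
\begin{itemize}
\item[(a)] A job weighs more than $f(x)$ only if its round is terminal.
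\item[(b)] A job weighs more than $h(x)$ only if it is large and neither its round nor the previous round is terminal. The excess is at most $\frac3{68}$.
\item[(c)] A job in the round after a terminal round weighs at most $2\lambda x$.
\end{itemize}
Suppose that $J_i$ weighs more than $\rho$. Under either $f$ or $h$ it would weigh at most $\rho$. So it contains a job as in (a) and a job as in (b). This is possible only if the large job belongs to round $i$, and round $i+1$ is terminal and contributes a job to $J_i$. By (b), $J_i$ weighs at most $\rho+\frac3{68}$.

The set $J_{i+1}$ is then nonempty. Its jobs from round $i+1$ are small, since they run together with a large job. By (b) and (c), every job of $J_{i+1}$ weighs at most $2\lambda x$, so $J_{i+1}$ weighs at most $2\lambda=\rho-\frac3{34}$. Thus the excess of each heavy set is cancelled by the set that follows it.
\end{proof}

\begin{theorem}\label{thm:long}
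If all jobs have duration $2$ and arrival times in $\{0,1,\dots,\ell\}$, then
\[
\FF\le\frac{65}{34}\,\OPT+8(\ell+1).
\]
Hence for every fixed $\ell\ge1$, the asymptotic competitive ratio of \FF on these inputs is exactly $65/34$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:longff} and~\ref{lem:longopt}, and double all times. The lower bound is Corollary~\ref{cor:half}.
\end{proof}

The additive term must grow linearly with $\ell$. With duration $2$ and arrival times $0$ and $1$, the input of Theorem~\ref{thm:example} has $\FF=69$ and $\OPT\le36$. If it is repeated every four time units, each copy adds at least $3/17$ to $\FF-\frac{65}{34}\OPT$.

\section{Conclusion}\label{sec:conclusion}

For jobs of duration $1$ with arrival times $0$ and $t$, we determined the asymptotic competitive ratio of \FF for all $t\in(0,1)$ and the strict ratio for all $t\in[1/2,1)$. This closes the gaps between the lower and upper bounds of~\cite{MNP} for two arrival times. For jobs of duration $2$, extending the arrival times from $\{0,1\}$ to $\{0,\dots,\ell\}$ with $\ell$ fixed does not change the asymptotic ratio $65/34$.

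Two questions about these inputs remain. The first is the strict ratio for $t<1/2$. The second is the ratio for duration $2$ and unrestricted integer arrival times. The repeated input above shows that it is at least $23/12$, and we do not know whether this is tight.

\end{document}
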